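# On the Stability of SGD Beyond Its Linear Threshold: Exact Nonlinear Criteria in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the step size of gradient descent (GD) passes the linear stability threshold of a minimum, higher derivatives of the loss decide whether the iterates oscillate nearby or escape. For stochastic gradient descent (SGD), the linear threshold is known, but a general criterion for what happens past it has been missing. We derive one for high-dimensional interpolating minima at which the instability is driven by sampling noise. At an isolated minimum, the sign of one coefficient decides whether the loss settles on a low plateau, whose height we compute, or the iterates escape. On a manifold of minima, the sign of one inner product decides whether SGD stabilizes itself. For GD this inner product is a square. For SGD it can be negative, and the oscillations then carry the iterates toward less stable minima. We require moment and nondegeneracy bounds, but neither Gaussian data nor a particular architecture.

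## 1 Introduction

Dynamical stability restricts the minima that training can reach. For GD, linearization gives the threshold $2/\lambda_{\max}$, and neural networks are often trained slightly above it (Cohen et al., 2021). The outcome there depends on nonlinear terms. Chen and Bruna (2023) found the condition for stable oscillations in one dimension, and Mulayoff and Stich (2026) found it in every dimension.

For SGD, the corresponding linear quantity is the mean-square threshold (Wu et al., 2018; Mulayoff and Michaeli, 2024). With small batches it lies far below $2/\lambda_{\max}$. Experiments show that large-step SGD can keep the loss on a plateau, neither converging nor diverging (Andriushchenko et al., 2023). Yet Mulayoff and Stich (2026) showed that one unstable batch can make nonlinear SGD diverge in expectation, and their stability guarantee requires every batch to be linearly stable. This leaves open what a typical run does once the mean-square threshold is crossed.

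The flip bifurcation does not answer this question. At the threshold of SGD, the mean step may contract every direction. The mode that loses stability is a covariance matrix, sustained by the sampling noise.

We show that in high dimension this mode has a normal form of its own. At an isolated minimum, we construct a polynomial, close to a squared distance, that follows a logistic equation along the run. Its quadratic coefficient gives the criterion for stable oscillations (Thm. 1). The criterion can fail even when the GD condition holds for the full loss and for every sample.

We then treat manifolds of minima, which Mulayoff and Stich (2026) left open. Here the oscillations move the iterates along the manifold, and we determine when this motion restores stability (Thm. 3).

The derivation starts from the operator on moments that Mulayoff and Stich used below the worst-batch threshold. At the mean-square threshold this operator is no longer a contraction. We show that on polynomials of degree two, three and four it can still be inverted, up to the critical mode and a small error, with bounds independent of the dimension.

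## 2 Preliminaries

Let $z$ be a random sample, let $f(\cdot;z):\mathbb R^D\to\mathbb R$ be $C^5$, and set $\mathcal L=\mathbb E f(\cdot;z)$. Let $\mathcal M$ be a submanifold through $x^*=0$ whose points are local minimizers of every $f(\cdot;z)$. We call $x^*$ *isolated* if $\mathcal M=\{0\}$. Write $\Pi$ for the orthogonal projection onto the tangent space at $0$, $\mathcal N$ for the normal space, and $d=\dim\mathcal N$.

The second, third and fourth derivatives of $f(\cdot;z)$ at $0$ are $H_z$, $T_z$ and $F_z$. A batch $\mathcal B$ consists of $B$ independent samples. A subscript $\mathcal B$ denotes a batch average, and no subscript denotes the expectation. Each $H_z$ is positive semidefinite with range in $\mathcal N$. Norms are listed in App. I.

**Definition (Threshold and Critical Mode).** For a step size $\eta$, let $A_{\mathcal B}=I-\eta H_{\mathcal B}$. On symmetric matrices over $\mathcal N$, define
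$$\mathcal Q(S)=\mathbb E[A_{\mathcal B}SA_{\mathcal B}].$$
The *mean-square threshold* is the positive $\eta$ at which the top eigenvalue of $\mathcal Q$ equals one. The *critical mode* is the corresponding eigenmatrix $\Sigma\succeq0$, normalized by $\operatorname{tr}\Sigma^2=d$.

The operator $\mathcal Q$ is self-adjoint and preserves the positive semidefinite cone, so $\Sigma$ exists. Its uniqueness follows from Lemma 4 below. From now on, $\eta$ denotes the threshold. Then $\mathcal Q(\Sigma)=\Sigma$ reads
$$\eta\,\mathbb E[H_{\mathcal B}\Sigma H_{\mathcal B}]=H\Sigma+\Sigma H.\tag{1}$$
We run SGD with independent batches and a slightly larger step size,
$$x_{t+1}=x_t-(1+\mu)\,\eta\,\nabla f_{\mathcal B_t}(x_t),\qquad \mu\ge0.$$

**Assumption.** For constants $K\geq 2$ and $q\geq 2$, we have $D\le Kd$ and the following.

- **(A1)** For unit $u,v\in\mathcal N$, $\;u^THu\ge1/K$ and $\operatorname{Var}(u^TH_zv)\ge1/K$.
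- **(A2)** For $2\le k\le5$, $\|x\|\le1/K$, unit vectors $u_j$ and $2\le p\le q$,
$$\|\mathcal D^kf(x;z)[u_1,\dots,u_k]\|_{L^p}\le Kp^K.$$
- **(A3)** On $\|x\|\le1/K$, the nearest-point projection onto $\mathcal M$ agrees with a map $\pi:\mathbb R^D\to\mathbb R^D$ whose first three derivatives have norm at most $K$.
- **(A4)** $\eta\lambda_{\max}(H)\le2-1/K$.

Condition (A2) bounds directional derivatives only, so $\|H_z\|$ may be of order $d$. Condition (A3) is automatic at an isolated minimum. Condition (A4) says that SGD loses stability before GD does. It is automatic when $B$ is at most a small multiple of $d$ (App. II).

For example, take $f=\ell(\langle\xi,x\rangle)$ with $\xi$ isotropic and log-concave, $\ell'(0)=0<\ell''(0)$, and derivatives of $\ell$ of polynomial growth. Then (A1) and (A2) involve only marginals of $\xi$ of bounded dimension, and they hold uniformly in $d$.

Finally, let $G$ be a centered Gaussian vector with covariance $\Sigma/d$, independent of the samples. Put
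$$V_2(x)=\|x\|_\Sigma^2=x^T\Sigma x,\qquad a=\frac2d\operatorname{tr}(H\Sigma^2),\qquad \mathcal P\psi(x)=\mathbb E\,\psi(A_{\mathcal B}x).$$
Thus $\mathcal P$ is the Koopman operator of the linearized dynamics, and $\mathcal PV_2=V_2$. Constants $c,C$ depend only on $K$, and in Thm. 1 also on $\epsilon$.

## 3 Warmup

Both examples use $B=1$ and a standard Gaussian $\xi\in\mathbb R^d$. The coefficients $(\alpha,\beta)$ are bounded and independent of $\xi$.

### 3.1 Third Derivatives Can Destabilize SGD

Let $f=\frac12s^2+\frac\alpha6s^3+\frac\beta{24}s^4$ with $s=\langle\xi,x\rangle$. Then $\Sigma=I$ and $\eta=2/(d+2)$. For $u=\|x_t\|^2$, Gaussian moments give
$$\mathbb E\big[\|x_{t+1}\|^2\mid x_t\big]-u=(1+\mu)\eta u\Big(2\mu+\mathbb E\big[\beta+\tfrac32\alpha^2\big]u+O\big(u(\mu+u+d^{-1})\big)\Big).$$
The growth saturates at a small amplitude when $\mathbb E[\beta+\frac32\alpha^2]<0$. An average decides, so some samples may have $\beta>0$.

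The GD condition is different. It is $\beta<3\alpha^2$ for one sample along its own direction, and $\mathbb E\beta<0$ for the full loss along any line through the origin. With $\alpha=1$ and $\beta=-1$ both hold, yet Thm. 1 shows that SGD escapes.

### 3.2 Flattening Can Destabilize SGD

Let $x=(y,w)\in\mathbb R\times\mathbb R^d$ and $f=\frac12(\alpha+\beta y)\langle\xi,w\rangle^2$. Let $(\alpha,\beta)$ equal $(1,3)$ or $(4,-2)$ with equal probability. Near the origin, the $y$-axis consists of minima.

The mean increment of $y$ is a negative multiple of $\|w\|^2\,\mathbb E\beta=\frac12\|w\|^2$. So $y$ decreases, and the full loss becomes flatter. At step size $\eta$, the mean-square growth factor of $w$ is
$$1-2\eta\,\mathbb E(\alpha+\beta y)+\eta^2(d+2)\,\mathbb E(\alpha+\beta y)^2.$$
Its derivative at $y=0$ is $-\frac{67}{17}\eta$, so decreasing $y$ makes the oscillations grow faster. SGD lowers the average curvature while raising that of the sharper samples, which dominate the noise.

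## 4 Oscillations in SGD at the Edge of Stability

Let $x^*$ be isolated. Consider the cubic form
$$R_3(x)=-\eta\,\mathbb E\,T_{\mathcal B}[x,x,\Sigma A_{\mathcal B}x].$$
For large $d$, there is a unique cubic form $V_3$ with $V_3-\mathcal PV_3=R_3$ (Lemma 5). Define
$$R_4(x)=\mathbb E\Big[\frac{\eta^2}4\big\|T_{\mathcal B}[x,x]\big\|_\Sigma^2-\frac\eta3F_{\mathcal B}[x,x,x,\Sigma A_{\mathcal B}x]-\frac\eta2\big\langle\nabla V_3(A_{\mathcal B}x),T_{\mathcal B}[x,x]\big\rangle\Big]$$
and
$$C_0=-\frac1\eta\,\mathbb E\,R_4(G).\tag{2}$$
Computing $C_0$ takes one linear equation and one Gaussian average, both involving only derivatives at the minimum.

**Theorem 1 (Stable Oscillations in SGD).** For every $K$ and $\epsilon\in(0,1)$ there are $r_0,r,\mu_0,\kappa,C>0$ with the following property. Let $x^*$ be isolated, and let the Assumption hold with $d\ge C$ and $C\le q\le d^\kappa$. Suppose $d^{-1/2}\le\mu\le\mu_0$ and $d^{-K}\le\|x_0\|\le r_0$. Set
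$$t_0=\frac{C\log d}{\eta\mu},\qquad t_1=d^{\kappa q}.$$
With probability at least $1-1/t_1$, the following holds.

1. If $C_0\ge1/K$, then $\|x_t\|<r$ for all $t\le t_1$. Moreover, for all $t_0\le t\le t_1$,
$$\|x_t\|_\Sigma^2=(1\pm\epsilon)\frac{a\mu}{C_0},\qquad \mathcal L(x_t)-\mathcal L(x^*)=(1\pm\epsilon)\,\frac{\operatorname{tr}(H\Sigma)}{2d}\,\frac{a\mu}{C_0}.$$
2. If $C_0\le-1/K$, then $\|x_t\|\ge r$ for some $t\le t_0$.

In the first case, SGD oscillates at distance of order $\sqrt\mu$, and its loss is nearly constant. In the second, it leaves a ball whose radius depends on neither $\mu$ nor $d$. Since $K$ can be enlarged freely, only the degenerate case $C_0\to0$ is undecided. If (A2) holds for all $p$, we may take $q=d^\kappa$, and then $t_1\ge e^{d^\kappa}$. These are statements about typical runs, so they are compatible with divergence in expectation caused by rare batch sequences.

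To interpret $C_0$, define two vectors by
$$\langle\tau,u\rangle=\mathbb E\,T[u,G,G],\qquad\langle g,u\rangle=-2\,\mathbb E\,T_{\mathcal B}[u,G,\Sigma A_{\mathcal B}G].\tag{3}$$
The vector $\tau$ is the gradient at $0$ of the weighted curvature $\operatorname{tr}(\Sigma\nabla^2\mathcal L(x))/d$. The oscillations push the iterates along $-\tau$. By first-order perturbation theory, $\eta g$ is the gradient of the mean-square growth factor with respect to the point at which the Hessians are evaluated.

**Proposition 2 (Alternative Form).** In the setting of Thm. 1,
$$C_0=\frac12\langle g,H^{-1}\tau\rangle+\frac13\mathbb E\,F_{\mathcal B}[G,G,G,\Sigma A_{\mathcal B}G]-\frac\eta4\mathbb E\big\|T_{\mathcal B}[G,G]-H_{\mathcal B}H^{-1}\tau\big\|_\Sigma^2+J+O(d^{-1/2}).\tag{4}$$
Here $J=3\,\mathbb E\,V_3[A_{\mathcal B}G,A_{\mathcal B}G',T_{\mathcal B}[G,G']]$, with $G'$ an independent copy of $G$, and $|J|\le C\|V_3\|_F/d$.

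The proof is in App. V. Suppose the law of $f$ is invariant under simultaneously negating all but boundedly many coordinates. This holds for teacher–student networks of bounded width with standard Gaussian inputs. Then every monomial of $V_3$ contains an exceptional coordinate, so $\|V_3\|_F=O(\sqrt d)$ and $J$ is negligible.

For comparison with GD, formally substitute a deterministic batch, $G=\pm v_{\max}$, $\Sigma=v_{\max}v_{\max}^T$ and $A_{\mathcal B}G=-G$ in the first three terms of (4). Then $g=2\tau$, the third term vanishes, and positivity becomes
$$3\langle\tau,H^{-1}\tau\rangle>F[v_{\max}]^4.$$
This is the condition of Mulayoff and Stich (2026). SGD differs from it in two ways. The first term of (4) has no fixed sign. The third term, which measures the additional gradient noise created by the oscillations, can only destabilize.

## 5 Stability of SGD on a Manifold of Minima

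When eigenvalues of $H$ are small, the first term of (4) gives large weight to the corresponding components of $g$ and $\tau$. On a manifold of minima, the tangential components alone decide stability. Let
$$\nu=\langle\Pi g,\Pi\tau\rangle.$$

**Theorem 3 (Self-Stabilization Criterion).** For every $K$ there are $r,\mu_0,\kappa,C>0$ with the following property. Let the Assumption hold with $d\ge C$ and $C\le q\le d^\kappa$, and let $0\le\mu\le\mu_0$.

1. Suppose $\nu\ge1/K$ and $0<\rho\le r$. With probability at least $1-C(\|x_0\|^2+\mu^2)/\rho^2$, we have $\|x_t\|<\rho$ for all $t\ge0$, and $x_t$ converges to a point of $\mathcal M$.
2. Suppose $\nu\le-1/K$, $\mu\ge d^{-1/2}$, $\|x_0\|\le\mu/C$ and $\operatorname{dist}(x_0,\mathcal M)\ge d^{-K}$. With probability at least $1-Cd^{-1/2}$, we have $\|x_t\|\ge r$ for some $t\le C\log d/(\eta\mu)$.

In the first case, SGD converges to a nearby minimum without any decay of the step size, whatever the sign of the fourth derivatives. In the second, its motion along the manifold amplifies the instability. The formal substitution for GD gives $\nu=2\|\Pi\tau\|^2\ge0$, so the second case has no counterpart there. It does occur for SGD: the example of Sec. 3.2 has $\nu=-67/34$.

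## 6 Derivations

### 6.1 Estimates Independent of the Dimension

The first two lemmas concern the linearized dynamics on $\mathcal N$. They are proved in Apps. II and III.

**Lemma 4 (Second Moments).** We have $\eta\asymp B/d$, $\eta\le C$, $\|I-\eta H\|\le1-c\eta$ and $cI\preceq\Sigma\preceq CI$. In particular, $a\asymp1$. For symmetric $S$,
$$\big\|\mathcal Q^tS-\operatorname{tr}(\Sigma S)\Sigma/d\big\|\le Ce^{-c\eta t}\|S\|,$$
and the same bound holds with the trace norm on both sides.

**Lemma 5 (Poisson Equations).** Let $d\ge C$, and let $\psi$ be a form of degree $k$ on $\mathcal N$. There is a form $\varphi$ of degree $k$, linear in $\psi$, with $\|\varphi\|\le C\|\psi\|/\eta$ and
$$\varphi-\mathcal P\varphi=\begin{cases}\psi-\mathbb E\psi(G)\,V_2,&k=2,\\ \psi,&k=3,\\ \psi-\mathbb E\psi(G)\,V_2^2+\text{(a form of norm}\le Cd^{-c}\|\psi\|),&k=4.\end{cases}$$
For $k=3$ the solution is unique.

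Now fix $x$ in a small ball, let $x'$ be the next iterate, and put $y=\pi(x)$ and $w=x-y$. Expectations are over the next batch. We apply Hölder's inequality a bounded number of times, so $L^p$ bounds are meant for $2\le p\le cq$.

Write $X=\mathcal O(s)$ for a random scalar or vector satisfying
$$\|\mathbb EX\|\le C\eta s,\qquad\|X\|_{L^p}\le Cp^C\sqrt\eta\,s.$$
We use two rules.

- For $2\le k\le5$, the vector $\eta\,\mathcal D^kf_{\mathcal B}(x)[u_1,\dots,u_{k-1}]$ is $\mathcal O(\prod\|u_j\|)$. Indeed, (A2) bounds its mean. For unit $u_j$, Burkholder's inequality bounds each centered coordinate by $Cp^C\eta/\sqrt B$ in $L^p$, and $\eta\sqrt{D/B}\le C\sqrt\eta$. Integral Taylor remainders obey the same rule.
- A bounded multilinear map, applied to deterministic vectors and at least one $\mathcal O$ argument, is $\mathcal O$ of the product of their sizes. With one random argument this follows from linearity. With two or more it follows from Hölder's inequality, which also covers any quantity dominated by such a product.

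The next lemma, proved in App. IV, shows that scalar functions of the iterate fluctuate much less than these rules suggest.

**Lemma 6 (Concentration).** Let $\Phi$ be $C^2$ with $\|\nabla^2\Phi(u)\|\le C(1+\|u\|)^C$ for all $u$. Then
$$\|\Phi(x')-\mathbb E\Phi(x')\|_{L^p}\le Cp^C\sqrt{\eta/d}\;\|w\|\,\big(\|\nabla\Phi(x)\|+\|w\|\big).$$

This converts drift estimates into estimates along a run. Let $\chi_t$ be martingale differences with $\|\chi_t\|_{L^p}\le Cp^C\sqrt{\eta/d}$. Take $p=cq$, with $\kappa$ small enough that all factors $Cp^C$ are at most $d^{1/20}$. Burkholder's and Markov's inequalities give
$$\mathbb P\Big(\Big|\sum_{t'\le t<t''}\chi_t\Big|>d^{-2/5}\sqrt{\eta(t''-t')}\Big)\le d^{-p/20}\le t_1^{-4}.\tag{5}$$

Let $V$ satisfy the hypothesis of Lemma 6. Suppose that in the ball of radius $r$,
$$V\asymp\|w\|^2,\qquad\|\nabla V\|\le C\|w\|,\qquad\mathbb EV(x')=(1+\eta b(x))V(x),\qquad\eta|b|\le\tfrac14.$$
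Let $\sigma$ be the exit time from this ball, and write $V_{(t)}=V(x_t)$ and $b_t=b(x_t)$. Apply (5) to $\chi_t=V_{(t+1)}/V_{(t)}-1-\eta b_t$, set to zero if $t\ge\sigma$ or $V_{(t)}=0$. Take a union bound over $t'<t''\le t_1$.

On the resulting event, $|\chi_t|\le d^{-2/5}\sqrt\eta$, so $V$ stays positive if it starts positive. For $\mu\ge d^{-1/2}$ and $S\geq0$, we have $d^{-2/5}\sqrt S\le d^{-3/20}(1+\mu S)$. Expanding the logarithm therefore gives
$$\log\frac{V_{(t'')}}{V_{(t')}}=\eta\sum_{t'\le t<t''}\Big(b_t+O\big(b_t^2+\mu d^{-1/10}\big)\Big)+O(d^{-1/10})\tag{6}$$
for all $t'<t''\le\min(\sigma,t_1)$, with probability at least $1-t_1^{-2}$.

### 6.2 The Normal Form at an Isolated Minimum

We prove Thm. 1. Taylor's formula gives
$$x'=x+(1+\mu)(\Delta_1+\Delta_2+\Delta_3)+\mathcal O(\|x\|^4),$$
where
$$\Delta_1=-\eta H_{\mathcal B}x,\qquad\Delta_2=-\tfrac\eta2T_{\mathcal B}[x,x],\qquad\Delta_3=-\tfrac\eta6F_{\mathcal B}[x,x,x].$$
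Each $\Delta_j$ is $\mathcal O(\|x\|^j)$. Let $R_2(x)=2\,\mathbb E\langle A_{\mathcal B}x,\Sigma\Delta_1\rangle$. By (1), this equals $2\eta\langle Hx,\Sigma x\rangle$, so $\mathbb ER_2(G)=\eta a$. The forms of Sec. 4 are
$$R_3=2\,\mathbb E\langle A_{\mathcal B}x,\Sigma\Delta_2\rangle,\qquad R_4=\mathbb E\big[\|\Delta_2\|_\Sigma^2+2\langle A_{\mathcal B}x,\Sigma\Delta_3\rangle+\langle\nabla V_3(A_{\mathcal B}x),\Delta_2\rangle\big].$$
The two rules give $\|R_2\|,\|R_3\|\le C\eta$. Hence $\|V_3\|\le C$ by Lemma 5, and then $\|R_4\|\le C\eta$ and $|C_0|\le C$.

Let $W$ and $V_4$ be the bounded forms that Lemma 5 associates with $R_2$ and $R_4$. Define
$$V=V_2+\mu W+V_3+V_4+C_1\|x\|^6.$$
For small $\mu$ and large $C_1$, we have $V\ge c\|x\|^2$ on all of $\mathbb R^D$. Collecting terms by degree,
$$\begin{aligned}\mathbb EV(x')-V(x)={}&\mu(R_2+\mathcal PW-W)+(R_3+\mathcal PV_3-V_3)+(R_4+\mathcal PV_4-V_4)\\&+O\big(\eta\|x\|^2(\mu^2+\mu\|x\|+\|x\|^3)\big).\end{aligned}$$
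The three brackets equal $\eta aV_2$, zero, and $-\eta C_0V_2^2+O(\eta d^{-c}\|x\|^4)$. Since $V=V_2(1+O(\mu+\|x\|))$, we obtain the normal form
$$\mathbb EV(x')-V=\eta V\Big(a\mu-C_0V+O\big(\delta(\mu+V)\big)\Big),\qquad\delta=\mu_0+r+d^{-c}.\tag{7}$$
Choose the constants so that $\delta$ is a small multiple of $\epsilon$, and work on the event (6). Its summands are $a\mu-C_0V_{(t)}+O(\delta(\mu+V_{(t)}))$, and each step changes $\log V$ by $O(\delta)$.

**Escape.** If $C_0\le-1/K$, every summand is at least $a\mu/2$. Since $V_{(0)}\ge cd^{-2K}$ and $V$ is bounded in the ball, $\sigma\le t_0$. Here $t_0\le t_1$ because $\eta\ge c/d$ and $q\ge C$.

**Saturation.** If $C_0\ge1/K$, set $V_*=a\mu/C_0\asymp\mu$. The summands are at most $-c\epsilon\mu$ above $(1+\epsilon)V_*$, and at least $c\epsilon\mu$ below $(1-\epsilon)V_*$. Apply (6) from the start of each excursion outside this band. This gives three conclusions.

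- We have $V_{(t)}\le2\max(V_{(0)},2V_*)$ up to time $\min(\sigma,t_1)$. If $r_0^2$ and $\mu_0$ are small multiples of $r^2$, the bound $V\ge c\|x\|^2$ then forces $\sigma>t_1$.
- The process enters the band by time $t_0/2$.
- After entering, it satisfies $V_{(t)}=(1+O(\epsilon))V_*$ up to time $t_1$.

**The loss.** Take $n\le t_0/2$ with $\eta n\asymp\log(2/\epsilon)$, large enough that Lemma 4 gives $\|\mathcal Q^nH-\operatorname{tr}(H\Sigma)\Sigma/d\|\le\epsilon$. Fix $t\in[t_0,t_1]$ and consider $x_j^T(\mathcal Q^{t-j}H)x_j$ for $t-n\le j\le t$.

Under the linearized dynamics at the threshold, this sequence is a martingale. Under SGD, while $V_{(j)}\le2V_*$, its drift per step is $O(\eta V_*\sqrt\mu)$. Apply Lemma 6 and (5) to its martingale increments, divided by $V_*$ and multiplied by the indicator of $V_{(j)}\le2V_*$. After a union bound over $t$,
$$x_t^THx_t=x_{t-n}^T(\mathcal Q^nH)x_{t-n}+O(\epsilon V_*)=\big(\operatorname{tr}(H\Sigma)/d+O(\epsilon)\big)V_*.$$
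Finally, $\mathcal L(x)-\mathcal L(0)=\frac12x^THx+O(\|x\|^3)$. The constants in the $O(\epsilon)$ terms depend only on $K$, so rescaling $\epsilon$ completes the proof. ∎

### 6.3 The Normal Form on a Manifold

We prove Thm. 3. In this subsection, $g$ and $\tau$ stand for $\Pi g$ and $\Pi\tau$. Both are bounded, by the rules of Sec. 6.1. Put $v=(I-\Pi)w$ and $\varepsilon=\mu+\|x\|$. By (A3), $\|w-v\|\le C\varepsilon\|w\|$ and $\|y-\Pi y\|\le C\varepsilon^2$.

Let $\Delta=x'-x$ and $\Delta_\circ=-(1+\mu)\eta\nabla^2f_{\mathcal B}(y)w$. Expanding about $y$ gives
$$\Delta-\Delta_\circ=-\tfrac\eta2T_{\mathcal B}[v,v]+\mathcal O(\|v\|^2\varepsilon).$$
The vector $\Delta_\circ$ is normal to $\mathcal M$ at $y$, and $\pi$ is locally constant along that normal space. Thus $\mathcal D\pi(x)\Delta_\circ=0$ and $\mathcal D^2\pi(x)[\Delta_\circ,\Delta_\circ]=0$. Expand $\pi(x+\Delta)$ to second order and use $\mathcal D\pi(x)=\Pi+O(\varepsilon)$. This yields
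$$\begin{aligned}y'&=y-\tfrac\eta2\Pi T_{\mathcal B}[v,v]+\mathcal O(\|v\|^2\varepsilon),\\ v'&=A_{\mathcal B}v-\eta(I-\Pi)\big(\mu H_{\mathcal B}v+T_{\mathcal B}[\Pi y,v]+\tfrac12T_{\mathcal B}[v,v]\big)+\mathcal O(\|v\|\varepsilon^2).\end{aligned}$$
Consequently,
$$\mathbb EV_2(v')-V_2(v)=\psi_{\mu,y}(v)+R_3(v)+O(\eta\|v\|^2\varepsilon^2),$$
where $\psi_{\mu,y}(v)=\mu R_2(v)-2\eta\,\mathbb ET_{\mathcal B}[\Pi y,v,\Sigma A_{\mathcal B}v]$. By (3), $\mathbb E\psi_{\mu,y}(G)=\eta(a\mu+\langle g,y\rangle)$.

Apply Lemma 5 to $\psi_{\mu,y}$, to $R_3$, and, in each output direction, to $-\frac\eta2\Pi T[v,v]$. Call the solutions $W_{\mu,y}$, $V_3$ and $Z$. They are bounded, and $W_{\mu,y}$ is linear in $(\mu,y)$. Define
$$V=V_2(v)+W_{\mu,y}(v)+V_3(v)+C_1\|w\|^2(\|w\|^2+\|y\|^2),$$
$$Y=y+Z(v),\qquad s=a\mu+\langle g,Y\rangle.$$
For large $C_1$ and small $\mu$, we have $V\ge c(\|v\|^2+\|w\|^4)$ everywhere. Near the origin, $V\asymp\|w\|^2$ and $V+\|Y\|^2\asymp\|x\|^2$. Hence $V+\|Y\|^2\ge c\min(\|x\|^2,1)$ everywhere. Substitution gives the normal form
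$$\mathbb EV'-V=\eta V\big(s+O(\varepsilon^2)\big),\qquad\mathbb EY'-Y=-\tfrac\eta2V\big(\tau+O(\varepsilon)\big),\qquad Y'-Y=\mathcal O(V).\tag{8}$$
In particular, $\mathbb Es'-s=-\frac\eta2V(\nu+O(\varepsilon))$.

**The case $\nu\ge1/K$.** Let $U=Y-\langle g,Y\rangle\tau/\nu$, whose drift is $O(\eta V\varepsilon)$. Set
$$\mathcal E=s^2+\nu V+\|U\|^2+\mu^2\;\asymp\;\mu^2+V+\|Y\|^2.$$
The leading drifts of $s^2$ and $\nu V$ cancel. Using (8), and Lemma 6 for the fluctuation of $V$,
$$\mathbb E\mathcal E'-\mathcal E=O(\eta V\varepsilon^2),\qquad\|\mathcal E'-\mathcal E\|_{L^2}\le C\sqrt\eta\,V(\varepsilon+d^{-1/2}).$$
For a constant $\Lambda\ge1$, let $h=1+\Lambda s+\Lambda^2s^2\ge\frac34$. When $\Lambda|s|\le\frac14$,
$$\mathbb Eh'-h\le-c\Lambda\eta V+C\Lambda^2\eta V^2,\qquad\|h'-h\|_{L^2}\le C\Lambda^2\sqrt\eta\,V.$$
Since $V\le C\varepsilon^2$ and $\mathcal E\asymp\varepsilon^2$ in the ball,
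$$\mathbb E[\mathcal E'h']-\mathcal Eh\le\eta V\varepsilon^2\big(C-c\Lambda+C\Lambda^2(\varepsilon+d^{-1/2})\big).$$
Choose $\Lambda$ large, then $r$ and $\mu_0$ small and $d$ large. Then $\mathcal Eh$, stopped at the exit time $\sigma$ from the ball of radius $\rho$, is a nonnegative supermartingale. It starts below $C(\|x_0\|^2+\mu^2)$ and is at least $c\rho^2$ at exit. The maximal inequality gives the stated probability.

For convergence, note that $s$ has drift at most $-c\eta V$, and that the stopped $s$ is bounded in $L^2$ because $s^2\le\mathcal E$. Hence $\mathbb E\sum_{t<\sigma}V_{(t)}<\infty$. Also $\mathbb E\|y'-y\|\le CV$. Thus, almost surely on $\{\sigma=\infty\}$, $w_t\to0$ and $y_t$ converges.

**The case $\nu\le-1/K$.** Let $\Gamma_t=\mu+\eta\sum_{j<t}V_{(j)}$ and $\Phi=V+\|Y\|^2$. Stop at the first time $\sigma'$ when $\|x_t\|\ge r$ or $\Phi_t>\Lambda\Gamma_t^2$. Before then, $\varepsilon_t\le C\sqrt\Lambda\,\Gamma_t$, and $\Phi$ has drift $O(\eta V\varepsilon)$.

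Let $M^s$ and $M^\Phi$ be the stopped martingale parts of $s$ and $\Phi$. By Lemma 6, their increments have conditional variances at most $C\eta V/d$ and $C\eta V\varepsilon^2/d$. Divide the increments at step $j$ by the predictable quantities $\Gamma_{j+1}$ and $\Gamma_{j+1}^2$, respectively. The resulting martingales have total variance at most
$$\frac{C\Lambda}d\,\mathbb E\sum_j\frac{\Gamma_{j+1}-\Gamma_j}{\Gamma_{j+1}^2}\le\frac{C\Lambda}{d\mu}.$$
Put $c_1=\frac12\min(a/2,|\nu|/4)$. Doob's inequality and summation by parts show that, outside an event of probability $C\Lambda/(d\mu)$,
$$|M^s_t|\le c_1\Gamma_t,\qquad|M^\Phi_t|\le\Gamma_t^2\qquad\text{for all }t\le\sigma'.$$

The initial condition gives $\Phi_0\le\mu^2$ and $s_0\ge a\mu/2$. Hence $\Phi_t\le(2+C\sqrt\Lambda)\Gamma_t^2$ for $t\le\sigma'$. For a large constant $\Lambda$, this shows that $\sigma'$ is the exit time from the ball. Moreover,
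$$s_t\ge\tfrac{a\mu}2+\tfrac{|\nu|}4(\Gamma_t-\mu)-c_1\Gamma_t\ge c_1\Gamma_t.$$
Thus $\varepsilon_t\le Cs_t$ before exit. For small $r$ and $\mu_0$, (8) gives $b_t\ge s_t/2\ge c\mu$. Since $V_{(0)}\ge cd^{-2K}$, (6) forces exit within $C\log d/(\eta\mu)$ steps. ∎

## 7 Related Work

**Bifurcations and self-stabilization in GD.** The closest work is Mulayoff and Stich (2026), whose GD criterion and moment operator prompted this paper. Litman (2026) obtains period-two branches from a variational reduction. Damian et al. (2023) identified the feedback through which GD oscillations lower the sharpness. MacDonald et al. (2025), Gan (2026), and MacDonald and Vidal (2026) analyze it near manifolds of minima. The system (8) is a stochastic counterpart of their reduced dynamics, with a feedback that can take either sign.

**Stability of SGD.** Wu et al. (2018), Ma and Ying (2021), and Mulayoff and Michaeli (2024) developed the linear moment theory. Chemnitz and Engel (2024) relate nonlinear convergence to the sign of a Lyapunov exponent. Agarwala and Pennington (2024) and Andreyev and Beneventano (2024) describe a stochastic edge of stability below $2/\lambda_{\max}$. Andriushchenko et al. (2023) prove loss stabilization in a one-dimensional model. Liao et al. (2026) study self-stabilization with additive noise along the top Hessian eigenvector, near the GD threshold. Schmid and Murray (2026) derive moment equations for SGD at finite step size.

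**High-dimensional limits and methods.** Critical learning rates for Gaussian teacher–student models, and nonzero limiting errors above them, already appear in Biehl and Schwarze (1995) and Saad and Solla (1995). Ben Arous et al. (2022) and Collins-Woodfin et al. (2024) prove deterministic limits using summary statistics or Gaussian multi-index structure. Our argument requires neither. It combines the perturbed test function method (Kushner, 1984), Doeblin's minorization argument, and Lindeberg's replacement method.

## 8 Conclusion, Limitations, and Future Directions

We derived normal forms for high-dimensional SGD at its mean-square threshold. The sign of $C_0$ decides nonlinear stability at isolated minima, and the sign of $\nu$ decides it on manifolds of minima. Both criteria can fail where their GD counterparts hold.

**Limitations and future directions.** The results are local, and leaving the ball need not mean divergence to infinity. The constants depend on the condition number of $H$ on $\mathcal N$, so power-law spectra are not covered uniformly. With rank-one sample Hessians, (A2) requires fresh data or a training set much larger than $d$. The theory therefore covers redundant parameterizations of realizable problems, but not interpolation with fewer samples than parameters. That regime, non-interpolating minima, and the degenerate cases $C_0=0$ and $\nu=0$ are not treated here.

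# Appendix

## I Notations

For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices and multilinear maps, it is the supremum over unit arguments. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm. A *form* is a homogeneous polynomial, identified with its symmetric multilinear map. In degree at most four, polarization makes its norm comparable to its supremum on the unit sphere. A multilinear map with one open slot, such as $T[x,x]$, is viewed as a vector.

In Apps. II and III we work on $\mathcal N$. Put
$$A=I-\eta H,\qquad\Xi_z=H_z-H,\qquad\mathcal C(S)=\mathbb E[\Xi_zS\Xi_z],\qquad\bar\Sigma=\Sigma/d.$$
Then $\mathcal Q(S)=ASA+\frac{\eta^2}B\mathcal C(S)$.

## II Proof of Lemma 4

We have $u^T\mathcal C(vv^T)u=\operatorname{Var}(u^TH_zv)$. By (A1) and (A2),
$$c\operatorname{tr}(S)I\preceq\mathcal C(S)\preceq C\operatorname{tr}(S)I\qquad(S\succeq0).\tag{9}$$
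Cauchy–Schwarz and the singular value decomposition also give $\|\mathcal C(S)\|\le C\|S\|_1$ for every matrix $S$.

Taking the trace in $\mathcal Q(\Sigma)=\Sigma$ yields
$$\operatorname{tr}\big((I-A^2)\Sigma\big)=\frac{\eta^2}B\operatorname{tr}\mathcal C(\Sigma)\asymp\frac{\eta^2d}B\operatorname{tr}\Sigma.$$
Since $I-A^2\preceq2\eta H$, we get $\eta\le CB/d$. This step does not use (A4), which is therefore automatic for $B\le cd$. Conditions (A1) and (A4) give $\eta\le C$ and $\|A\|\le1-c\eta$. The same identity then gives $\eta\ge cB/d$.

Next, $\Sigma=\frac{\eta^2}B\sum_{t\ge0}A^t\mathcal C(\Sigma)A^t$, and $\sum_tA^{2t}\asymp I/\eta$. By (9), $\Sigma\asymp(\operatorname{tr}\Sigma/d)I$. The normalization gives $\Sigma\asymp I$.

The map $\mathcal Q$ preserves $\operatorname{tr}(\Sigma\,\cdot)$. For $n=\lceil1/\eta\rceil$, we have $\sum_{t<n}A^{2t}\succeq cI/\eta$. Hence, for $S\succeq0$,
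$$\mathcal Q^nS\succeq\frac{\eta^2}B\sum_{t<n}A^{n-1-t}\mathcal C(\mathcal Q^tS)A^{n-1-t}\succeq c\operatorname{tr}(\Sigma S)\bar\Sigma.$$
So $S\mapsto\mathcal Q^nS-c\operatorname{tr}(\Sigma S)\bar\Sigma$ preserves positivity and multiplies $\operatorname{tr}(\Sigma S)$ by $1-c$. Splitting $\Sigma^{1/2}S\Sigma^{1/2}$ into positive and negative parts shows that this map contracts $\|\Sigma^{1/2}S\Sigma^{1/2}\|_1$ by $1-c$. The same splitting shows that $\mathcal Q$ does not increase this norm.

On $\{\operatorname{tr}(\Sigma S)=0\}$, the contracting map equals $\mathcal Q^n$. This proves the trace-norm bound. The operator-norm bound follows by duality. ∎

## III Proof of Lemma 5

Let $v_{t+1}=A_{\mathcal B_t}v_t$ with $\|v_0\|=1$. We first show that every form $\psi$ of degree $k\in\{3,4\}$ with $\|\psi\|\le1$ satisfies
$$\big|\mathbb E\psi(v_t)-V_2(v_0)^{k/2}\,\mathbb E\psi(G)\big|\le C\big(e^{-c\eta t}+e^{C\eta t}d^{-1/4}\big).\tag{10}$$

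Write $v_{j+1}=Av_j+\sum_{b\le B}\zeta_{j,b}$, where $\zeta_{j,b}=-\frac\eta B\Xi_{z_{j,b}}v_j$. Reveal the samples one at a time. Given the past, $\zeta_{j,b}$ is centered and has covariance
$$\frac{\eta^2}{B^2}\mathcal C(v_jv_j^T)\preceq Cd^{-2}\|v_j\|^2I.$$
Its conditional $L^4$ norm is at most $Cd^{-1/2}\|v_j\|$. There are $Bt\le Cd\eta t$ such increments before time $t$.

Let $v_{j,b}=Av_j+\sum_{b'<b}\zeta_{j,b'}$. For centered $\zeta$,
$$\mathbb E\|u+\zeta\|^4\le\|u\|^4+C\big(\|u\|^2\mathbb E\|\zeta\|^2+\mathbb E\|\zeta\|^4\big).$$
Each increment thus multiplies the running maximum of the fourth moments by at most $1+C/d$. All fourth moments up to time $t$ are therefore at most $e^{C\eta t}$.

**The noise covariance concentrates.** Let $\Xi,\Xi'$ be independent copies of $\Xi_z$, and let $(e_i)$ be an orthonormal basis. For unit $u$,
$$\sum_i\|\mathcal C(ue_i^T)\|_F^2=\mathbb E\big[\langle\Xi u,\Xi'u\rangle\operatorname{tr}(\Xi\Xi')\big]\le C\,\mathbb E\big[\|\Xi'u\|\,\|\Xi'\|_1\big]\le Cd^{3/2}.\tag{11}$$
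The first inequality conditions on $\Xi'$ and uses (A2). The second uses $\|H_z\|_1=\operatorname{tr}H_z$, which holds because $H_z\succeq0$.

Let $S_j=\mathbb E[v_jv_j^T]$ and $X_j=v_jv_j^T-S_j$. Then $X_0=0$ and
$$X_{j+1}=AX_jA+\tfrac{\eta^2}B\mathcal C(X_j)+\sum_bM_{j,b}.$$
Here, with $\zeta=\zeta_{j,b}$, the matrices
$$M_{j,b}=v_{j,b}\zeta^T+\zeta v_{j,b}^T+\zeta\zeta^T-\mathbb E[\zeta\zeta^T\mid\text{past}]$$
are martingale differences. Use (11) and the covariance bound for the terms linear in $\zeta$, and $\|\mathcal C(S)\|_F\le C\sqrt d\,\|S\|_1$ for the others. For every $l\ge0$, this gives
$$\mathbb E\|\mathcal C(A^lM_{j,b}A^l)\|_F^2\le Ce^{C\eta t}\big(d^{-1/2}+d^{-1}\big).$$
Let $\omega_j$ be the $L^2$ norm of $\|\mathcal C(X_j)\|_1$. Unroll the recursion and apply $\mathcal C$. We use $\|\mathcal C(S)\|_1\le Cd\|S\|_1$, the bound $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$, and orthogonality of martingale differences. The result is
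$$\omega_t\le C\eta\sum_{j<t}\omega_j+Ce^{C\eta t}d^{3/4}.$$
By Gronwall's inequality, $\omega_t\le Ce^{C\eta t}d^{3/4}$.

**Gaussian replacement.** We have $v_t=A^tv_0+\sum_{j,b}A^{t-1-j}\zeta_{j,b}$. Starting from the last increment, replace each $\zeta_{j,b}$ by an independent centered Gaussian with covariance $\frac{\eta^2}{B^2}\mathcal C(S_j)$.

At each replacement, expand $\psi$ about the sum of the other terms. This sum depends only on earlier samples and on independent Gaussians, and its fourth moment is at most $Ce^{C\eta t}$. The first-order terms have mean zero. The second-order terms differ in mean by at most $Ce^{C\eta t}d^{-2}\omega_j$. The remainders are at most $Ce^{C\eta t}d^{-3/2}$ in mean. Summing over all increments gives an error of at most $Ce^{C\eta t}d^{-1/4}$.

The resulting Gaussian has mean $A^tv_0$, of norm at most $e^{-c\eta t}$, and second moment $S_t$. By Lemma 4, its covariance is within $Ce^{-c\eta t}$ of $V_2(v_0)\bar\Sigma$ in trace norm. For a centered Gaussian with covariance $S$, cubic forms have mean zero and quartic forms have mean $3\psi[S,S]$. The latter is Lipschitz in trace norm on bounded sets. This proves (10).

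**Solving the equations.** For $k=2$, take $\varphi=\sum_{t\ge0}\mathcal P^t(\psi-\mathbb E\psi(G)V_2)$ and use Lemma 4.

For $k=3$ and large $d$, (10) gives an $n\asymp1/\eta$ such that $\|\mathcal P^n\|\le\frac12$ on cubic forms, with $\|\mathcal P^t\|\le C$ for $t\le n$. The Neumann series inverts $I-\mathcal P$ with norm at most $C/\eta$.

For $k=4$, put $\psi_0=\psi-\mathbb E\psi(G)V_2^2$. Since $\mathbb EV_2(G)^2=1+O(1/d)$, (10) gives
$$\|\mathcal P^t\psi_0\|\le C\big(e^{-c\eta t}+e^{C\eta t}d^{-1/4}\big)\|\psi\|.$$
Choose $n$ with $e^{C\eta n}\asymp d^{1/8}$ and take $\varphi=\sum_{t<n}\mathcal P^t\psi_0$. Then $\|\varphi\|\le C\|\psi\|/\eta$ and $\varphi-\mathcal P\varphi=\psi_0-\mathcal P^n\psi_0$, where $\|\mathcal P^n\psi_0\|\le Cd^{-c}\|\psi\|$. ∎

## IV Proof of Lemma 6

Write $x'=x+\sum_b\delta_b$, with $\delta_b=-(1+\mu)\frac\eta B\nabla f(x;z_b)$. Since $\nabla f(y;z)=0$, (A2) gives
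$$\|\langle u,\delta_b\rangle\|_{L^p}\le Cp^C\|u\|\|w\|/d,\qquad\|\delta_b\|_{L^p}\le Cp^C\|w\|d^{-1/2}.$$
The point $x^{(b)}=x'-\delta_b$ is independent of $z_b$, and $\|x^{(b)}-x\|_{L^p}\le Cp^C\|w\|$. Expanding $\Phi$ to first order about $x^{(b)}$ yields
$$\|\Phi(x')-\Phi(x^{(b)})\|_{L^p}\le Cp^Cd^{-1}\|w\|\big(\|\nabla\Phi(x)\|+\|w\|\big).$$
As $\Phi(x^{(b)})$ does not depend on $z_b$, twice this quantity bounds the $b$th increment of the Doob martingale of $\Phi(x')$. Burkholder's inequality and $\sqrt B/d\asymp\sqrt{\eta/d}$ finish the proof. ∎

## V Alternative Form of Theorem 1

Let $\tau_z=\mathbb E_GT_z[G,G]$ and $u=\mathbb E\nabla V_3(G)$. Applying Wick's formula to the last term of $R_4$ in (2) gives
$$C_0=-\frac\eta4\mathbb E\|T_{\mathcal B}[G,G]\|_\Sigma^2+\frac13\mathbb EF_{\mathcal B}[G,G,G,\Sigma A_{\mathcal B}G]+\frac32\mathbb EV_3[A_{\mathcal B}G,A_{\mathcal B}G,\tau_{\mathcal B}]+J.\tag{12}$$

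We claim that any random vector $\theta_z$ with mean $\theta$ and $\|\theta_z-\theta\|_{L^2}\le C\sqrt d$ satisfies
$$3\,\mathbb EV_3[A_{\mathcal B}G,A_{\mathcal B}G,\theta_{\mathcal B}]=\langle u,\theta\rangle+O(d^{-1/2}).\tag{13}$$
The mean contributes exactly $\langle u,\theta\rangle$, because $\mathcal Q\bar\Sigma=\bar\Sigma$. By exchangeability, the centered part may be replaced by $\theta_{z_1}-\theta$. Let $A'=A_{\mathcal B}+\frac\eta BH_{z_1}$, which is independent of $z_1$. With $A'$ in place of $A_{\mathcal B}$, the centered part contributes zero.

It remains to bound the effect of this substitution. Use the spectral decomposition of $H_{z_1}$ and the bound $\|A'v\|_{L^2}\le C\|v\|$. They show that the trace norm of $A_{\mathcal B}\bar\Sigma A_{\mathcal B}-A'\bar\Sigma A'$ is bounded in $L^2$ by
$$Cd^{-2}\|\operatorname{tr}H_{z_1}\|_{L^2}+Cd^{-3}\big\|\|H_{z_1}\|_F^2\big\|_{L^2}\le C/d.$$
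Cauchy–Schwarz now proves (13).

Let $m=\frac12H^{-1}\tau$. Differentiate $V_3-\mathcal PV_3=R_3$ along $m$ and average at $G$. Applying (13) with $\theta_z=H_zm$ and dividing by $\eta$ gives
$$\tfrac12\langle u,\tau\rangle=\langle g,m\rangle-\mathbb E\langle\tau_{\mathcal B},\Sigma A_{\mathcal B}m\rangle+O(d^{-1/2}).$$
By (13) with $\theta_z=\tau_z$, the left side equals the third term of (12) up to $O(d^{-1/2})$. By (1),
$$\mathbb E\langle\tau_{\mathcal B},\Sigma A_{\mathcal B}m\rangle=\eta\,\mathbb E\|H_{\mathcal B}m\|_\Sigma^2-\eta\,\mathbb E\langle\tau_{\mathcal B},\Sigma H_{\mathcal B}m\rangle.$$
Substituting in (12) and completing the square gives (4).

Finally, $J=3d^{-2}\langle V_3,\mathcal T\rangle_F$, where
$$\mathcal T[u_1,u_2,u_3]=\mathbb E\,T_{z_1}[\Sigma A_{\mathcal B}u_1,\Sigma A_{\mathcal B}u_2,u_3].$$
For unit $u_i$, split $A_{\mathcal B}u_i$ into $A'u_i$ and a remainder of $L^p$ norm $O(d^{-1/2})$. With $j$ slots open and the others filled by vectors independent of $z_1$, the tensor $T_{z_1}$ has Frobenius norm $O(d^{j/2})$ in $L^p$. Hölder's inequality gives $\|\mathcal T\|\le C$. Hence $\|\mathcal T\|_F\le Cd$ and $|J|\le C\|V_3\|_F/d$. ∎
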